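\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ef}{\mathcal{F}}
\newcommand{\er}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Sharp convergence rates of value iteration\\ for automatic model training with learnt costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
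The AutoBCT algorithm of Cironis, Palczewski and Aivaliotis tunes hyperparameters by solving a control and stopping problem in which the quality of a model and the cost of training are both learnt. Its value function $V$ is approximated by value iterates $V_N$, whose convergence was established without a rate. Under the original assumptions, we prove that $V-V_N=O(N^{-s})$ for every $s<1$, and that no exponent above $1$ is valid for all priors. For polynomial models on a cube, under a condition on the prior covariances, we find the exact rate $N^{-1-3\kappa/2+o(1)}$. Here $\kappa$ is the ratio of the noise variance of the cost to its largest prior variance. We also show that $V$ is the only solution of polynomial growth to the dynamic programming equation, and we bound the loss of the strategy computed from $V_N$.
\end{abstract}

\section{Introduction}

Tuning a machine learning model consumes computing time, and at some point a further trial is no longer worth its price. Recognising that point is difficult, because neither the benefit nor the price of a trial is known beforehand. Cironis, Palczewski and Aivaliotis \cite{CPA} cast this decision as a Markov decision problem with partial information. Their algorithm, AutoBCT, learns the score and the cost with two Kalman filters and acts according to a precomputed value function.

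That function is the $N$-th iterate $V_N$ of a dynamic programming operator. The main theorem of \cite{CPA}, Theorem 2.3 there, shows that $V_N$ increases to the true value function $V$ and that $V$ is a fixed point of the operator. The purpose of this paper is to determine how much is lost by stopping the iteration at depth $N$.

\subsection{Main contribution}

We study the problem
\begin{equation}\label{eq:problem}
\sup_{(u_n),\,\tau\ge1}E\Big[H(u_{\tau-1})-\gamma\sum_{n=1}^{\tau}(t_n)^+\Big],
\end{equation}
in which $u_n$ are hyperparameters, $H$ is the unknown score, and $t_n$ is a noisy reading of the unknown cost $T(u_{n-1})$. Both $H$ and $T$ are Gaussian combinations of basis functions. There is no discounting, and the expected cost of an epoch has no positive lower bound, so the usual routes to a convergence rate are closed.

Our first result needs only the assumptions of \cite{CPA}. For every prior,
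\[
0\le V-V_N\le N^{-1+o(1)},
\]
and the exponent $1$ cannot be increased. The control set may be finite or infinite, and the basis functions may be discontinuous or linearly dependent.

Our second result is an exact exponent. For the polynomial models used in \cite{CPA}, and a class of priors which includes six of the eight specified there,
\[
V-V_N=N^{-1-\frac32\kappa+o(1)},\qquad \kappa=\frac{\sigma_T^2}{\max_u\Var T(u)},
\]
where $\sigma_T^2$ is the noise variance of the cost. The upper bound holds for all priors and for a wider class of models.

The formula has a simple informal reading. With probability about $N^{-1/2}$, the two best controls differ in value by $N^{-1/2}$. Separating them takes more than $N$ epochs and earns $N^{-1/2}$, which pays only if an epoch costs less than $N^{-3/2}$. Such a cheap control exists with probability about $N^{-3\kappa/2}$. The error is the product of the gain and the two probabilities.

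We further prove uniqueness for the dynamic programming equation. We also give a performance guarantee for the \emph{relaxed method}, the rule on which the implementation in \cite{CPA} is based.

\subsection{Related literature}

Truncation of Bayes sequential procedures is a classical subject; see Hoeffding \cite{Hoeffding}, and Ray \cite{Ray} for conditions under which the optimal sample size is bounded. For the sign of a normal mean and a known cost $c$ per observation, the time scale $c^{-2/3}$ goes back to Chernoff \cite{Chernoff}. It is the source of the factor $3/2$ above. Chick and Frazier \cite{CF} developed this theory for selection problems and bounded the optimal stopping time; see \cite{CLH} for a recent account. Komiyama et al.\ \cite{Komiyama} showed that near ties produce a Bayesian simple regret of order $1/N$ for finitely many Bernoulli arms. Their benchmark knows the parameters. Ours is the optimal strategy for \eqref{eq:problem}, which may leave expensive directions unexplored.

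Undiscounted value iteration is studied in \cite{BT,Hansen,Yu,PSY}. In Bayesian optimisation, Xie et al.\ \cite{Xie} compare a cost-aware stopping rule with immediate stopping, and Vu et al.\ \cite{Vu} certify gains from a two-step lookahead. Both bound the duration of the search using a positive lower bound on the cost. In \eqref{eq:problem}, some control costs less than $1/N$ with probability about $N^{-\kappa}$, and $\kappa<0.02$ in all examples of \cite{CPA}, so bounds on the duration say little. We are not aware of an earlier rate for this problem.

Several of our tools are borrowed. Bounding a value by giving the controller extra information is the idea of information relaxation \cite{BSS}. Lemma \ref{lem:sim} is a sequential form of the comparison of linear normal experiments by Hansen and Torgersen \cite{HT}; the general sequential theory is due to Greenshtein \cite{Greenshtein}. Inequality \eqref{eq:potential} is the elliptical potential lemma \cite{APS}, and Lemma \ref{lem:pin} uses likelihood ratio martingales in the manner of \cite{Robbins}. Our proofs of uniqueness and of the rolling horizon bound follow standard lines, cf.\ \cite{BS,HL}. The novelty lies in the three rate estimates.

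\subsection{Paper structure}

Section \ref{sec:control} describes the model and states the results. Section \ref{sec:examples} applies them to the examples of \cite{CPA}. Appendix \ref{app:dyn} records properties of the filter, Appendix \ref{app:aux} gathers auxiliary estimates, and Appendix \ref{app:proofs} proves the results of Section \ref{sec:control}.

\section{Stochastic control problem}\label{sec:control}

\subsection{Model overview}

The controls form a Borel set $\U\subset\er^p$. The score and the cost are
\[
H(u)=\alpha^T\phi(u),\qquad T(u)=\beta^T\psi(u),
\]
with known Borel maps $\phi:\U\to\er^J$ and $\psi:\U\to\er^K$, and independent unknown vectors $\alpha\sim N(\mu^\alpha,\Sigma^\alpha)$ and $\beta\sim N(\mu^\beta,\Sigma^\beta)$. We write $\theta=(\alpha,\beta)$. Using the control $u_n$ produces the observations
\[
h_{n+1}=H(u_n)+\sigma_H(u_n)\xi^H_{n+1},\qquad t_{n+1}=T(u_n)+\sigma_T(u_n)\xi^T_{n+1}.
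\]
The noise variables are standard normal and independent of each other and of $\theta$. The Borel functions $\sigma_H,\sigma_T$ and the constant $\gamma>0$ are known.

Let $(\ef_n)$ be the filtration of the observations and $E_n$ the conditional expectation given $\ef_n$. A strategy $\pi$ consists of adapted controls $(u_n)_{n\ge0}$ and an almost surely finite stopping time $\tau\ge1$. Its value $\cJ(\pi)$ is the expectation in \eqref{eq:problem}. Independent randomisation is allowed; by Fubini's theorem it does not change optimal values.

\subsection{Technical details}

The posterior distribution of $\theta$ is Gaussian with parameters $x_n=(\mu^\alpha_n,\Sigma^\alpha_n,\mu^\beta_n,\Sigma^\beta_n)$. The state space $\X$ consists of all such quadruples, singular covariance matrices included. We write $E_x$ for integration with respect to the distribution of $\theta$ with parameters $x$.

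Put $\Upsilon(m,s^2)=E(m+sZ)^+$ for a standard normal $Z$. The true and the predicted price of an epoch, and the reward for stopping, are
\[
\ell(u,\beta)=\gamma\Upsilon\big(T(u),\sigma_T^2(u)\big),\qquad c(x,u)=E_x\ell(u,\beta),\qquad G_n=(\mu_n^\alpha)^T\phi(u_{n-1}).
\]
Explicitly, $c(x,u)=\gamma\Upsilon\big(\psi(u)^T\mu^\beta,\ \psi(u)^T\Sigma^\beta\psi(u)+\sigma_T^2(u)\big)$. By the tower property,
\begin{equation}\label{eq:J}
\cJ(\pi)=E\Big[H(u_{\tau-1})-\sum_{n<\tau}\ell(u_n,\beta)\Big]=E\Big[G_\tau-\sum_{n<\tau}c(x_n,u_n)\Big].
\end{equation}

The two assumptions of \cite{CPA} are in force throughout.
\begin{description}
\item[(A)] The maps $\phi$ and $\psi$ are bounded.
\item[(S)] The functions $\sigma_H$ and $\sigma_T$ take values in a compact subset of $(0,\infty)$.
\end{description}
The finer estimates use one of the following.
\begin{description}
\item[(R)] The set $\U$ is compact and $\phi,\psi,\sigma_H,\sigma_T$ are continuous. On each non-empty relatively open subset of $\U$, the components of $\phi$ are linearly independent, and so are those of $\psi$.
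\item[(P)] $\U=[0,1]^p$, the functions $\sigma_H,\sigma_T$ are constant, and $\phi=\psi$. The components of $\phi$ are linearly independent polynomials whose span contains all affine functions and the square of the first coordinate.
\end{description}
The independence condition in (R) holds for any linearly independent real-analytic basis on a cube. In particular, (P) implies (R).

\subsection{Dynamic programming and its rate of convergence}

Let $V(x)$ be the value of \eqref{eq:problem} for the prior $x$, and $V_N(x)$ its value under the constraint $\tau\le N$. For a function $f$ on $\X$, set
\[
q_f(x,u)=-c(x,u)+E\big[\max(G_1,f(x_1))\,\big|\,x_0=x,\ u_0=u\big],\qquad \cT f(x)=\sup_{u\in\U}q_f(x,u).
\]
Theorem 2.3 of \cite{CPA} states that $V_N$ and $V$ are finite and that
\begin{equation}\label{eq:known}
V_{N+1}=\cT V_N,\qquad V_N\uparrow V,\qquad V=\cT V.
\end{equation}
These facts rest on finite horizon dynamic programming and on monotone and dominated convergence, and they hold for singular covariance matrices too.

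Two numbers describe how likely cheap controls are under the prior $x$. The first is
\[
\kappa=\inf_{u\in\U}\frac{\sigma_T^2(u)}{\psi(u)^T\Sigma^\beta\psi(u)}\in(0,\infty].
\]
Under (P), we write $b_z(u)=\psi(u)^T\Sigma^\beta z$ for $z\in\er^K$ and define
\[
\kappa^+=\inf\big\{z^T\Sigma^\beta z:\ b_z>0\text{ on }\U,\ \ b_z(u)\ge\sigma_T\text{ at some vertex }u\text{ of }\U\big\},
\]
with $\inf\emptyset=\infty$. The Cauchy--Schwarz inequality gives $\kappa\le\kappa^+$.

\begin{theorem}\label{thm:main}
Assume (A) and (S), and let $x\in\X$.
\begin{enumerate}
\item The function $V$ is continuous, and it is the only Borel function of polynomial growth with $f=\cT f$. For every continuous $f$ of polynomial growth, $\cT^Nf\to V$ locally uniformly.
\item $V(x)-V_N(x)=O(N^{-s})$ for every $s<1$.
\item Under (R), $V(x)-V_N(x)=O(N^{-s})$ for every $s<1+\frac32\kappa$.
\item Assume (P), let $\Sigma^\alpha$ be positive definite and let $s>1+\frac32\kappa^+$. There is $N_0$ such that, for all $N\ge N_0$ and all strategies $\pi$,
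\begin{equation}\label{eq:lower}
V(x)-\cJ(\pi)+N^{-1/2}\,\prob(\tau>N)\ge N^{-s}.
\end{equation}
In particular, $V(x)-V_N(x)\ge N^{-s}$ for $N\ge N_0$.
\end{enumerate}
\end{theorem}

All proofs are deferred to Appendix \ref{app:proofs}. Assertion 1 strengthens the fixed point property in \eqref{eq:known}, and Assertion 2 makes the convergence quantitative with no extra hypothesis. Assertions 3 and 4 match whenever $\kappa=\kappa^+$, which leads to the next result.

\begin{corollary}\label{cor:exact}
Assume (P) and let $\Sigma^\alpha$ be positive definite.
\begin{enumerate}
\item Suppose that the prior variance of $T(u)$ attains its maximum at a vertex $u^*$, and that $\Cov(T(u),T(u^*))>0$ for all $u\in\U$. Then
\[
V(x)-V_N(x)=N^{-1-\frac32\kappa+o(1)}.
\]
\item For each $s>1$ there is a matrix $\Sigma^\beta$ for which $N^s(V(x)-V_N(x))\to\infty$. Thus the exponent $1$ in Assertion 2 of Theorem \ref{thm:main} is the best possible.
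\end{enumerate}
\end{corollary}

The exact exponent does not depend on $\gamma$, on $\sigma_H$, on the prior means, or on the choice of the positive definite matrix $\Sigma^\alpha$.

\subsection{Consequences for control and stopping}

Assume (R). For $f=V$ or $f=V_N$, let $\pi_f$ choose $u_n$ as a Borel maximiser of $q_f(x_n,\cdot)$ and stop at the first $n\ge1$ with $G_n\ge f(x_n)$. The rule $\pi_{V_N}$ is the relaxed method of \cite[Section 2.5]{CPA}.

\begin{corollary}\label{cor:strategy}
Under (R), these rules stop almost surely, $\pi_V$ is optimal, and $\cJ(\pi_{V_N})\ge V_{N+1}(x)$. Hence the relaxed method loses $O(N^{-s})$ for every $s<1+\frac32\kappa$. If (P) holds, $\Sigma^\alpha$ is positive definite and $\kappa^+<1/3$, then every optimal strategy has $E\tau=\infty$.
\end{corollary}

\section{Rates for the validation examples}\label{sec:examples}

The eight settings in \cite[Appendix D]{CPA} satisfy (P), with $\sigma_T=0.1$ and $\Sigma^\alpha$ positive definite. Their basis functions are monomials centred at the middle of the cube, the first being the constant $1$, and $\Sigma^\beta$ is diagonal. The variance of $T(u)$ therefore attains its maximum $v^*$ at every vertex $u^*$, and
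\[
\Cov(T(u),T(u^*))\ge2\Sigma^\beta_{11}-v^*.
\]
So Corollary \ref{cor:exact} applies when $v^*<2\Sigma^\beta_{11}$, which covers the first four rows below. For the last row we use $\kappa^+\le\sigma_T^2/\Sigma^\beta_{11}$, obtained by taking $b_z\equiv\sigma_T$.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Example & $\Sigma^\beta$ & Decay exponent of $V-V_N$\\
\hline
Higgs, Intel, 1D Fraud & $I_4$ & $\approx1.011$\\
2D Fraud & $I_{10}$ & $\approx1.009$\\
2D CNN & $0.6I_{10}$, entry $(9,9)$ set to $0.001$ & $\approx1.015$\\
CNN learning rate & $\mathrm{diag}(0.64,0,0,0)$ & $\approx1.023$\\
Synthetic, CNN batch & $\mathrm{diag}(0.64,4,4,4)$ & between $1.007$ and $1.024$\\
\hline
\end{tabular}
\end{center}

In all eight settings $\kappa^+\le1/60$, so an optimal strategy has an infinite expected number of epochs under the prior. This reflects the Gaussian cost model, which allows $T$ to be negative.

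\medskip\noindent
\textbf{Conclusions.} Value iteration for AutoBCT converges at least as fast as $N^{-1+o(1)}$, and in its original examples it is only slightly faster. Our estimates are asymptotic, have constants depending on the prior, and concern exact iterates without regression error. We do not settle whether $O(1/N)$ itself holds under (A) and (S), nor the exact exponent when $\kappa<\kappa^+$.

\appendix

\section{Dynamics of the filter}\label{app:dyn}

One step of the score filter is
\begin{equation}\label{eq:kalman}
\mu_1^\alpha=\mu^\alpha+\frac{\Sigma^\alpha\phi}{(\phi^T\Sigma^\alpha\phi+\sigma_H^2)^{1/2}}Z,\qquad
\Sigma_1^\alpha=\Sigma^\alpha-\frac{\Sigma^\alpha\phi\phi^T\Sigma^\alpha}{\phi^T\Sigma^\alpha\phi+\sigma_H^2},
\end{equation}
with $Z$ standard normal and all functions evaluated at $u_0$. The cost filter is analogous. If $f$ is continuous with polynomial growth, then $q_f(x,u)$ is a continuous function of $x$ and of $(\phi,\psi,\sigma_H,\sigma_T)(u)$, and the latter ranges over a relatively compact set. Hence $\cT f$ is again continuous with polynomial growth. Moreover, $V_N$ and $V$ do not change if $\U$ is replaced by a countable subset whose image is dense in that set.

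Except in the proof of Assertion 1, the prior $x$ is fixed. The letter $C$ denotes a positive constant which may change from line to line. It may depend on the model, on $x$ and on fixed parameters such as $\eps$, but not on horizons or strategies.

Let $\mu_n,\Sigma_n$ be the posterior mean and covariance of $\theta$, and let $d$ be the rank of $\Sigma_0$. If $d=0$ then $V=V_1$, so we assume $d\ge1$. Write $\theta=\mu_0+D\vt$, where $D$ has full column rank and $\vt\sim N(0,I_d)$. After centring and scaling, the observations become
\[
y_{n+1}=B_n\vt+\xi_{n+1},\qquad B_n=B(u_n),
\]
with bounded $2\times d$ matrices $B(u)$ and standard normal $\xi_{n+1}$. The posterior $N(\hat\vt_n,S_n)$ of $\vt$ satisfies
\begin{equation}\label{eq:filter}
S_n^{-1}=I_d+\sum_{k<n}B_k^TB_k,\qquad \hat\vt_{n+1}-\hat\vt_n=S_nB_n^T(y_{n+1}-B_n\hat\vt_{n+1}).
\end{equation}
In particular, $\Sigma_0/(1+Cn)\preceq\Sigma_n\preceq\Sigma_0$. We denote by $\|\cdot\|_n$ the Mahalanobis norm of $\Sigma_n$, or of one of its two blocks, on its range. Since $\det S_n/\det S_{n+1}\ge1+\tr(B_nS_nB_n^T)$ and these traces are bounded,
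\begin{equation}\label{eq:potential}
\sum_{n<N}\tr(B_nS_nB_n^T)\le C\log(N+1).
\end{equation}

Finally, put
\[
g(u,\theta)=H(u)-\ell(u,\beta),\qquad F(\theta)=\sup_{u\in\U} g(u,\theta).
\]
We also regard these as functions of $\vt$. The function $g(u,\cdot)$ is concave, and its first and second derivatives are bounded uniformly in $u$. By \eqref{eq:J}, $V(x')\le E_{x'}F$ for every state $x'$.

\section{Auxiliary estimates}\label{app:aux}

\begin{lemma}\label{lem:ups}
The function $\Upsilon$ increases in both arguments, $\Upsilon(m,s^2)\ge m$, and $\log\Upsilon(-r,1)\sim-r^2/2$ as $r\to\infty$. If $R\ge1$, $|m|,|m'|\le R$, and $s,s'$ lie in a fixed compact subset of $(0,\infty)$, then
\[
\big|\log\Upsilon(m,s^2)-\log\Upsilon(m',s'^2)\big|\le C\big(R|m-m'|+R^2|s^2-s'^2|\big).
\]
\end{lemma}
\begin{proof}
Let $\Phi$ be the standard normal distribution function. We have $\Upsilon(m,s^2)=s\Upsilon(m/s,1)$, $\partial_m\Upsilon=\Phi(m/s)$ and $\partial_s\Upsilon=\Phi'(m/s)$. The claims follow from Jensen's inequality and the asymptotics $\Phi(-r)\sim\Phi'(r)/r$ and $\Upsilon(-r,1)\sim\Phi'(r)/r^2$.
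\end{proof}

\begin{lemma}\label{lem:gap}
Let $f$ be Borel with polynomial growth and satisfy $f\ge\cT f$. Define a sum of non-negative terms by
\[
\Gamma=\sum_{n<\tau}\big(f(x_n)-q_f(x_n,u_n)\big)+\sum_{1\le n<\tau}\big(G_n-f(x_n)\big)^++\big(f(x_\tau)-G_\tau\big)^+ .
\]
Then $f(x)-\cJ(\pi)\ge E\Gamma$, with equality if $\tau$ is bounded.
\end{lemma}
\begin{proof}
For bounded $\tau$, replacing $q_f(x_n,u_n)$ by $-c(x_n,u_n)+\max(G_{n+1},f(x_{n+1}))$ does not change $E\Gamma$. The resulting sum telescopes to $f(x)-G_\tau+\sum_{n<\tau}c(x_n,u_n)$. In general, apply this to $\tau\wedge k$. The values converge to $\cJ(\pi)$ by \eqref{eq:J}, and Fatou's lemma applies to $\Gamma$.
\end{proof}

\begin{lemma}\label{lem:sim}
Let $Y_1,Y_2,\dots$ be a finite sequence of records whose law depends on $v\in\er^d$. Suppose that, given $Y_1,\dots,Y_n$, the laws of $Y_{n+1}$ are mutually equivalent Gaussian laws, with mean affine in $v$ and covariance free of $v$. Let $\mathcal I_n$ be the Hessian in $v$ of the negative log-likelihood of $Y_1,\dots,Y_n$.

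In round $n+1$, an observer receives finitely many observations $Bv+\xi$ with fresh standard normal noises, the matrices $B$ being determined by $Y_1,\dots,Y_n$. Let $\mathcal R_n$ be the sum of $B^TB$ over the first $n$ rounds. If $\mathcal R_n\succeq\mathcal I_n$ for all $n$ along every path, then the observer can produce $Y_n$ in round $n$, using independent randomisation, so that the records have the prescribed law for every $v$.
\end{lemma}
\begin{proof}
Call a vector with law $N(Sv,S)$ an $S$-statistic. A Gaussian linear experiment with information matrix $S$ has a sufficient $S$-statistic, so it can be generated from one without knowing $v$. In particular, an $(S'+S'')$-statistic can be split into independent $S'$- and $S''$-statistics, since their sum is sufficient for the pair.

Suppose that after round $n$ the observer holds a vector which, given the records so far, is an $(\mathcal R_n-\mathcal I_n)$-statistic. This is trivial for $n=0$. Adding $B^T(Bv+\xi)$ for each new observation yields an $(\mathcal R_{n+1}-\mathcal I_n)$-statistic. The matrices $\mathcal I_{n+1}-\mathcal I_n$ and $\mathcal R_{n+1}-\mathcal I_{n+1}$ are positive semidefinite and determined by the first $n$ records. Split the statistic accordingly, generate $Y_{n+1}$ from the first part, and keep the second.
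\end{proof}

\begin{lemma}\label{lem:explore}
Assume (R). There are functions $r_m(\vt)$, $m\ge1$, with $0\le r_m\le Cm^{-1/2}$ and the following properties.
\begin{enumerate}
\item For each non-empty relatively open $O\subset\U$ there is an integer $C_O$ such that, at every posterior state $x'$,
\[
V_{C_Om}(x')\ge E_{x'}F-E_{x'}r_m-C_O\,m\sup_{u\in O}c(x',u).
\]
\item For fixed $\eps\in(0,1)$ and all $t\ge0$, $E[r_m;\,|\vt|^2\ge t]\le Cm^{-1}e^{-(1-\eps)t/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (R), there are finitely many controls in $O$ for which the rows of $B(u)$ span $\er^d$. Use each of them $Cm$ times and form the least squares estimator from these observations. After adding independent noise, it has the form $\vt+e$, where $e\sim N(0,I_d/m)$ is independent of $\vt$. Use a maximiser $\hat u$ of $g(\cdot,\vt+e)$ and stop. The bound on second derivatives gives $g(\hat u,\vt)+g(\hat u,\vt+2e)\ge2F(\vt+e)-C|e|^2$, so
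\[
0\le F(\vt)-g(\hat u,\vt)\le F(\vt)-2F(\vt+e)+F(\vt+2e)+C|e|^2.
\]
Let $r_m(\vt)$ be the mean of the right-hand side over $e$. The first property follows, and $r_m\le Cm^{-1/2}$ because $F$ is Lipschitz.

For $\vt'\sim N(0,I_d/\eps)$, the function $y\mapsto EF(\vt'+y)$ is a Gaussian convolution of a Lipschitz function, so its Hessian is bounded. Therefore $E[r_m(\vt)e^{(1-\eps)|\vt|^2/2}]=\eps^{-d/2}Er_m(\vt')\le C/m$, which gives the second property.
\end{proof}

\begin{lemma}\label{lem:pin}
Let $\eta$ be either $\alpha$ or $\beta$, and let $(\nu_k,\Xi_k)$ be its Kalman filter started from $(\nu_0,\Xi_0)$. Fix $\Xi_0$ and a vector $e$ with $e^T\Xi_0e>0$. Suppose that $\eta$ is in fact drawn from $N(\nu_0,\Xi_0)$ conditioned on $e^T\eta=y$, independently of the other vector. For any stopping time $n\le N$, with probability $1-o(1)$,
\[
\max_{k\le N}|\nu_k-\nu_0|+\|\eta-\nu_n\|_n\le(\log\log N)^2 .
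\]
This is uniform over strategies, stopping times, and $\nu_0,y$ with $|e^T\nu_0-y|$ bounded.
\end{lemma}
\begin{proof}
Put $s_k^2=e^T\Xi_ke$ and $\zeta_k=(e^T\nu_k-y)/s_k$, and let $p_k$ be the density of $N(e^T\nu_k,s_k^2)$. By Bayes' formula, conditioning on $e^T\eta=y$ multiplies the law of the first $k$ observations by $p_k(y)/p_0(y)$. Under the conditioned law, therefore,
\[
\frac{p_k(y+h)}{p_k(y)}=\exp\Big(\frac{h\zeta_k}{s_k}-\frac{h^2}{2s_k^2}\Big)
\]
is a positive martingale for each $h$, with initial value at most $e^{\zeta_0^2/2}$.

Apply the maximal inequality for $h=\pm2^{-j}s_0$, $0\le j\le C\log N$. With probability $1-O(1/\log N)$, all these martingales stay below $\log^2N$. Since $s_k^2\ge s_0^2/(1+CN)$, one such $h$ has the sign of $\zeta_k$ and modulus in $[s_k/2,s_k]$. It follows that $\max_{k\le N}|\zeta_k|\le1+4\log\log N$.

The posterior mean under the conditioned law is $\nu_k-\zeta_k\Xi_ke/s_k$. It is a martingale with variance at most $\tr\Xi_0$, and $|\Xi_ke|/s_k\le\|\Xi_0\|^{1/2}$. Doob's inequality now bounds the first term. Finally, given $\ef_n$, the variable $\|\eta-\nu_n\|_n^2-\zeta_n^2$ is chi-squared with $\operatorname{rank}\Xi_0-1$ degrees of freedom.
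\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}, Assertion 1]
Given $f$, choose $w(x)=C(1+|x|)^k$ which dominates $|f(x)|$ and $\sup_u|\phi(u)^T\mu^\alpha|$. Then $\cT(-w)=V_1$, so monotonicity gives $V_N\le\cT^Nf\le\cT^Nw$. By finite horizon dynamic programming,
\[
\cT^Nw(x)=\sup_\pi E\Big[G_\tau\ind{\tau\le N}+w(x_N)\ind{\tau>N}-\sum_{n<\tau\wedge N}\ell(u_n,\beta)\Big].
\]
Let $x$ range over a bounded set, and take a strategy within $1/N$ of this supremum. Posterior means are conditional expectations of $\theta$, so $G_{\tau\wedge N}$ and $w(x_N)$ are bounded in $L^2$, uniformly in $N$ and $x$. The supremum is at least $V_1(x)$, so the expected total cost is at most $C$. Hence
\begin{equation}\label{eq:term}
\prob(\tau>N)\le\prob\big(\inf_u\ell(u,\beta)\le N^{-1/2}\big)+CN^{-1/2}.
\end{equation}
This tends to zero uniformly, because $\inf_u\ell(u,\beta)$ is bounded away from zero on bounded sets of $\beta$. Stopping at $\tau\wedge N$ shows that $\cT^Nw-V_N\le1/N+2E[w(x_N);\tau>N]\to0$ uniformly.

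The function $V$ is a Borel fixed point of linear growth, so it too lies between $V_N$ and $\cT^Nw$. Thus $V_N\to V$ and $\cT^Nf\to V$ locally uniformly. Continuity and uniqueness follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, Assertion 2]
We introduce a problem in which frequently used controls have their score and cost disclosed, and then imitate its solution with few epochs and no disclosures.

We may take $\U$ countable. Fix $s\in(0,1)$ and define
\[
a_0=0,\qquad a_{j+1}=\frac{(1+s)a_j+3\eps}{1-s},
\]
where $\eps>0$ is so small that
\begin{equation}\label{eq:eps}
1-(1+s)a_d-2\eps\ge s+\eps .
\end{equation}
Throughout, $M$ is a large power of $2$ and $R=5\sqrt{\log M}$.

\medskip\noindent\emph{Step 1: cells.}
Partition $\U$ into finitely many cells $\U_1,\dots,\U_I$ on which $\psi$ and $\sigma_T$ have small oscillation. By Lemma \ref{lem:ups}, the partition can be chosen independently of $M$ so that
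\begin{equation}\label{eq:cell}
\ell(u,\beta)\le M^{\eps/2}\ell(u',\beta)\quad\text{if $u,u'$ share a cell and }|\vt|\le R.
\end{equation}
Let $L_i$ be the span of the rows of $B(u)$, $u\in\U_i$, and $P_i$ the orthogonal projection onto it. Fix at most $d$ controls in $\U_i$ whose rows span $L_i$. Using each of them once is called a \emph{sweep} of the cell. A sweep has information matrix $\sum B^TB\succeq P_i/C$.

\medskip\noindent\emph{Step 2: assisted problems.}
In the \emph{$m$-assisted problem}, $m\ge0$, the vector $P_i\vt$ is disclosed as soon as cell $i$ has been visited $m$ times. Its filtration is denoted by $(\ef^m_n)$. Its state $z$ consists of the Gaussian posterior and the visit counts capped at $m$. A visit to a disclosed cell leaves $z$ unchanged. By backward induction on the counts, define
\[
f_m(z)=\max\Big\{\sup_{u\text{ in an undisclosed cell}}q_{f_m}(z,u),\ \sup_{u\text{ in a disclosed cell}}E_z\,g(u,\theta)\Big\},
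\]
where $q$ refers to the assisted dynamics. This function is Borel and grows linearly in the posterior mean, uniformly in $m$. For $u$ in a disclosed cell,
\[
q_{f_m}(z,u)=-\ell(u,\beta)+\max(H(u),f_m(z))\le f_m(z).
\]
So the telescoping argument of Lemma \ref{lem:gap} applies. Put $W_m=Ef_m(z_0)$, where $z_0$ is random only for $m=0$, and $X=H(u_{\tau-1})-\sum_{n<\tau}\ell(u_n,\beta)$. Every $(\ef^m_n)$-strategy with bounded $\tau$ satisfies
\begin{equation}\label{eq:gapm}
W_m-EX=E\Gamma^m,\qquad\Gamma^m\ge0.
\end{equation}
A non-final visit to a disclosed cell contributes $f_m-q_{f_m}+(H(u_n)-f_m)^+=\ell(u_n,\beta)$ to $\Gamma^m$. By \eqref{eq:gapm} and \eqref{eq:known}, the numbers $D_m=W_m-V(x)$ lie in $[0,C]$.

Choosing near-maximisers in the definition of $f_M$ gives an $M$-assisted strategy $\pi$ with $\tau\le IM+1$ and $EX\ge W_M-1/M$, which stops after any visit to a disclosed cell. Fix this strategy. Its expected total cost is at most $C$. It is also an $m$-assisted strategy for each $m\le M$.

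Let $\cD=\{0,1,2,4,\dots,M/2\}$. The \emph{level} $m_n$ of the visit $u_n$ is the largest $m\in\cD$ not exceeding the number of earlier visits to its cell. Each cell has at most $m+1$ visits of level $m$. If $K_m$ denotes the total cost $\ell$ of the non-final visits of level $m$, then \eqref{eq:gapm} gives
\begin{equation}\label{eq:Km}
EK_m\le E\Gamma^m\le D_m+1/M.
\end{equation}

\medskip\noindent\emph{Step 3: damping the observations loses little.}
Put $\lambda_m=(1+m)^sM^{-s-\eps}\le M^{-\eps}$ for $m\in\cD$. Let $\bar\vt_n=E[\vt\,|\,\ef_n^M]$, regarded as a fixed function of the history, and $e_n=B_n(\vt-\bar\vt_n)$. The observation following $u_n$ is \emph{damped} if it is generated as
\begin{equation}\label{eq:damp}
y_{n+1}=B_n\vt-\lambda_{m_n}e_n+\text{standard normal noise}.
\end{equation}
For $m\in\cD\cup\{M\}$, let $\prob^m$ be the law of $\vt$ and the history of $\pi$ when all visits of level at least $m$ are damped. Thus $\prob^M=\prob$. With $\xi_{n+1}=y_{n+1}-B_n\vt$, the density of $\prob^m$ is
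\[
\Lambda^m=\prod_{k\in\cD,\,k\ge m}Z_k,\qquad Z_k=\exp\Big(-\sum_{n<\tau,\ m_n=k}\big(\lambda_ke_n^T\xi_{n+1}+\tfrac12\lambda_k^2|e_n|^2\big)\Big).
\]

Under $\prob$, given $\ef^M_n$, the vector $e_n$ is centred Gaussian with covariance at most $B_nS_nB_n^T$. Hence $\chi=\max_{n<\tau}|e_n|^2/\tr(B_nS_nB_n^T)$, with $0/0=0$, satisfies $Ee^{\chi/4}\le CM$. By \eqref{eq:potential}, $\sum_{n<\tau}|e_n|^2\le C\chi\log M$. Let $\cG$ be the event on which
\[
|\vt|\le R,\qquad\sum_{n<\tau}|e_n|^2\le\log^3M,\qquad\Big|\sum_{n<\tau,\ m_n=k}e_n^T\xi_{n+1}\Big|\le\log^3M\quad(k\in\cD).
\]
Gaussian tails, the bound on $\chi$ and the exponential martingale inequality give $\prob(\cG^c)\le CM^{-12}$.

Let $\Lambda'$ be the density $\Lambda^m$ with each $\lambda_k$ replaced by $4\lambda_k$. Then $E\Lambda'=1$ and $(\Lambda^m)^2\le(\Lambda')^{1/2}\exp(3M^{-2\eps}\sum|e_n|^2)$. By the Cauchy--Schwarz and Jensen inequalities,
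\[
E(\Lambda^m)^2\le\big(E\exp(C\chi M^{-2\eps}\log M)\big)^{1/2}\le(CM)^{CM^{-2\eps}\log M}\le C.
\]
H\"older's inequality now gives
\begin{equation}\label{eq:negl}
E^m[|Y|;\cG^c]\le CM^{-2}\quad\text{whenever }\|Y\|_{L^4(\prob)}\le CM.
\end{equation}
This applies to each $\Gamma^k$, which has $O(M)$ terms bounded in $L^4$. On $\cG$, for large $M$, we have $|Z_m-1|\le\rho_m:=4\lambda_m\log^3M$. Moreover $\sum_m\rho_m\le1/2$, so $\Lambda^m\le2$ on $\cG$.

We claim that \eqref{eq:gapm} remains true under $\prob^k$ for $k\ge m$. A visit of level at least $m$ is made to a cell already disclosed in the $m$-assisted problem. The density process of $\prob^k$ is therefore $(\ef^m_n)$-adapted, and it is a martingale in the filtration enlarged by $\vt$. So the conditional law of $\vt$ given $\ef^m_n$ is unchanged. The transitions of the $m$-assisted state are unchanged as well, because damped visits do not move it. This proves the claim.

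Let $m'$ be the successor of $m$ in $\cD\cup\{M\}$, and put $\Delta_m=W_M-E^mX$. The claim and \eqref{eq:negl} give
\begin{align*}
\Delta_m-\Delta_{m'}&=E^m\Gamma^m-E^{m'}\Gamma^m\le\rho_mE^{m'}\Gamma^m+CM^{-2}\\
&=\rho_m(W_m-W_M+\Delta_{m'})+CM^{-2}\le\rho_m(D_m+\Delta_{m'})+CM^{-2}.
\end{align*}
Iterating from $\Delta_M\le1/M$, we obtain
\begin{equation}\label{eq:damped}
W_M-E^0X\le\frac CM+C\log^3M\sum_{m\in\cD}\lambda_mD_m .
\end{equation}

\medskip\noindent\emph{Step 4: simulating the damped history.}
Consider the original problem, and now call its unknown parameter $\tilde\vt\sim N(0,I_d)$. Put $\delta=M^{-s-\eps}$ and introduce a fictitious parameter
\[
\vt=\sqrt{1-\delta}\,\tilde\vt+\sqrt\delta\,\vt',
\]
with $\vt'$ an independent standard normal vector. Run $\pi$ on $\vt$ with all observations damped. The resulting law is $\prob^0$. The record of an epoch is its observation together with any disclosure that follows it.

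Given $\tilde\vt$, the records satisfy the hypotheses of Lemma \ref{lem:sim}. Equivalence holds because the conditional laws of $\vt$ for different $\tilde\vt$ are equivalent. The likelihood is a Gaussian integral over the affine subspace of those $\vt$ which agree with the disclosures. By \eqref{eq:damp}, its quadratic part is
\begin{equation}\label{eq:info}
v^T\mathcal I_nv=(1-\delta)\min_w\Big\{\frac{|w|^2}{\delta}+\sum_{k<n}(1-\lambda_{m_k})^2|B_k(v-w)|^2\Big\},
\end{equation}
where $w$ is subject to $P_i(v-w)=0$ for all disclosed cells $i$.

The real controls are as follows. Whenever $\pi$ asks for $u_n$, we use $u_n$. If this is visit number $2m$ to its cell, with $2\le m\in\cD$, we first make $\lfloor m\lambda_m\rfloor$ sweeps of that cell. We stop when $\pi$ stops. Our last control is then $u_{\tau-1}$, and we use at most $C_1M$ epochs for a fixed integer $C_1$.

We check that $\mathcal R_n\succeq\mathcal I_n$. Let $\mathcal L_j$ be the sum of the spaces $L_i$ over cells visited by $\pi$ at least $M^{1-a_j}$ times in its first $n$ epochs. These subspaces of $\er^d$ increase with $j$, so $\mathcal L_j=\mathcal L_{j+1}$ for some $j\le d$. In \eqref{eq:info}, take for $w$ the projection of $v$ onto $\mathcal L_j$. It is admissible, since a disclosed cell has been visited $M$ times.

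Cells with $L_i\subset\mathcal L_j$ contribute nothing to the sum in \eqref{eq:info}. Every other cell has fewer than $M^{1-a_{j+1}}$ visits. For those visits we use the convexity bound
\[
(1-\lambda)^2|B(v-w)|^2\le|Bv|^2+|Bw|^2/\lambda .
\]
The definitions of $\lambda_m$ and $a_{j+1}$, together with \eqref{eq:eps}, give
\[
v^T\mathcal I_nv-\sum_{k<n}|B_kv|^2\le|w|^2\Big(\frac1\delta+C\sum_{m\in\cD,\ m\le M^{1-a_{j+1}}}\frac{1+m}{\lambda_m}\Big)\le CM^{1-(1+s)a_j-2\eps}|w|^2 .
\]
On the other hand, each cell in the definition of $\mathcal L_j$ has been swept $\lfloor m\lambda_m\rfloor$ times for some $m\ge M^{1-a_j}/4$. For these cells $\sum_i|P_iv|^2\ge|w|^2/C$, uniformly because there are finitely many sets of cells. Hence
\[
v^T\mathcal R_nv-\sum_{k<n}|B_kv|^2\ge C^{-1}M^{1-(1+s)a_j-\eps}|w|^2 .
\]
So $\mathcal R_n\succeq\mathcal I_n$ for large $M$. By Lemma \ref{lem:sim}, the records can be generated from the real observations with the correct joint law with $\tilde\vt$. We have thus built an admissible randomised strategy with at most $C_1M$ epochs.

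\medskip\noindent\emph{Step 5: the value of this strategy.}
Given $\vt$ and the records, $\tilde\vt\sim N(\sqrt{1-\delta}\,\vt,\delta I_d)$. The conditional mean of the real score of $u$ is therefore $H(u)+O(\delta|\vt|)$. That of its real price is
\[
\gamma\Upsilon\big(T(u)+O(\delta|\vt|),\ \sigma_T^2(u)+O(\delta)\big),
\]
which on $\cG$ is at most $(1+C\delta\log M)\,\ell(u,\beta)$ by Lemma \ref{lem:ups}. Here $H$, $T$ and $\beta$ are the fictitious quantities.

The sweeps made before visit $2m$ follow $m-1$ non-final visits of level $m$ to the same cell. By \eqref{eq:cell}, their total price on $\cG$ is at most $CM^{\eps/2}\lambda_mK_m$. We take expectations under $\prob^0$, using $\Lambda^0\le2$ on $\cG$ and \eqref{eq:negl} on its complement. Together with \eqref{eq:Km} and \eqref{eq:damped}, this yields
\begin{equation}\label{eq:rec}
W_M-V_{C_1M}(x)\le CM^{-s-\eps}\log M+CM^{\eps/2}\sum_{m\in\cD}\lambda_mD_m .
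\end{equation}

Suppose that $D_m\le A(1+m)^{-s}$ for all $m\in\cD$, with $A\ge1$. The right-hand side of \eqref{eq:rec} is then at most $CAM^{-s-\eps/2}\log M$. This is at most $A(1+M)^{-s}$ for $M\ge M_0$, where $M_0$ does not depend on $A$. The left-hand side dominates both $D_M$ and $V(x)-V_{C_1M}(x)$. Choose $A$ to cover all $m<M_0$. Induction over powers of $2$ gives $V(x)-V_{C_1M}(x)\le AM^{-s}$ for $M\ge M_0$, and monotonicity of $V_N$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, Assertion 3]
Fix a finite $\kappa'\in(0,\kappa]$ and $\eps\in(0,1/4)$, and let $m=\lceil N^{1-2\eps}\rceil$. Take $N'\ge2N$, and let $\pi$ be the optimal strategy for the horizon $N'$ given by dynamic programming. Borel maximisers exist by (R). For $n\ge1$, put
\[
\bar c_n=c(x_n,u_{n-1}),\qquad v_n=\Var(T(u_{n-1})\,|\,\ef_n).
\]
Let $R=(b\log N)^{1/2}$, and let $\cG$ be the event that, for all $1\le n\le N$,
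\[
|\mu^\beta_n|\le R,\qquad|T(u_{n-1})-E_nT(u_{n-1})|\le R\sqrt{v_n}.
\]
By Gaussian tail bounds and Jensen's inequality, we can fix $b$ so that $\prob(\cG^c)\le CN^{-2-3\kappa'}$.

Cover $\U$ by finitely many open sets on which $\psi$ and $\sigma_T$ oscillate by at most a small constant $\omega$. By Lemma \ref{lem:ups}, if $\omega$ is small enough and $|\mu^\beta_n|\le R$, then $c(x_n,\cdot)$ varies by a factor of at most $N^\eps$ on each set. Call $n$ \emph{regular} if $1\le n\le N$, $n<\tau$, $|\mu_n^\beta|\le R$ and $v_n\le\omega^2$.

At a regular $n$, apply Lemma \ref{lem:explore} to a set containing $u_{n-1}$. For large $N$, with $L=CmN^\eps\ge m$,
\begin{equation}\label{eq:sandwich}
E_nF-E_nr_m-L\bar c_n\le V_N(x_n)\le V_{N'-n}(x_n)\le E_nF-E_n\sum_{n<k<\tau}\bar c_k .
\end{equation}
The last inequality holds because the remaining reward of $\pi$ is $g(u_{\tau-1},\theta)-\sum_{n<k<\tau}\ell(u_{k-1},\beta)$, and $\{k<\tau\}\in\ef_k$.

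Let $S$ be the first regular $n$ with $L\bar c_n\le E_nr_m$, and $S=\infty$ if there is none. Follow $\pi$, and at time $S$ switch to an optimal strategy with $N$ further epochs. If $S=\infty$, stop at $\tau\wedge N$. By \eqref{eq:sandwich}, the switch loses at most $2E_Sr_m$. A forced stop loses at most $2E_N\sup_u|H(u)|$. Hence
\begin{equation}\label{eq:switch}
V_{N'}(x)-V_{2N}(x)\le2E[r_m;S\le N]+C\,\prob(\tau>N,S=\infty)^{1/2}.
\end{equation}

\emph{The second term.} At regular times, $N^{-C}\le\bar c_n\le CR$. Group the regular times before $S$ into $O(\log N)$ classes according to the dyadic interval containing $\bar c_n$. At any such time, \eqref{eq:sandwich} gives $E_n\sum_{n<k<\tau}\bar c_k\le2L\bar c_n$. The conditional expected number of later members of the same class is thus at most $4L$. Applying Markov's inequality repeatedly, a given class has more than $j\lceil8L\rceil$ members with probability at most $2^{-j}$.

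By \eqref{eq:potential}, $v_n>\omega^2$ for at most $C\log N$ indices $n\le N$. So on $\cG\cap\{\tau>N,S=\infty\}$ some class has at least $N/(C\log N)$ members. Since $L\le CN^{1-\eps}$, we conclude that $\prob(\tau>N,S=\infty)\le CN^{-2-3\kappa'}$.

\emph{The first term.} If $S\le N$, then $\bar c_S\le Cm^{-3/2}$. With $u=u_{S-1}$, Lemma \ref{lem:ups} gives
\[
-E_ST(u)\ge\sigma_T(u)\sqrt{(3-\eps)\log m}
\]
for large $N$. On $\cG$ we have $|T(u)-E_ST(u)|\le\omega R$. Moreover, $|T(u)-\psi(u)^T\mu_0^\beta|\le|\vt|\,\sigma_T(u)/\sqrt{\kappa'}$ for every control $u$. If $\omega$ is small enough, these bounds imply $|\vt|^2\ge(3-2\eps)\kappa'\log m$. By Lemma \ref{lem:explore},
\[
E[r_m;S\le N]\le Cm^{-1-(1-\eps)(3-2\eps)\kappa'/2}+C\,\prob(\cG^c).
\]
Insert both estimates into \eqref{eq:switch} and let $N'\to\infty$. As $\eps$ and $\kappa'$ were arbitrary, the assertion follows.
\end{proof}

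\begin{proof}[Proof of Theorem \ref{thm:main}, Assertion 4]
Take $z$ admissible in the definition of $\kappa^+$, with $\kappa_z=z^T\Sigma^\beta z$ satisfying $1+\frac32\kappa_z<s$. Write $b=b_z$ and $b_*=\min_\U b>0$, and let $u^a$ be a vertex with $b(u^a)\ge\sigma_T$. Fix a small $\eps>0$ and put
\[
a^2=(3+16\eps)\log N,\qquad\varrho=(\log\log N)^2,\qquad\omega=(\log N)^{-1/2}.
\]
Let $\pi$ be any strategy, and let $\Gamma$ be the sum in Lemma \ref{lem:gap} for $f=V$. All estimates below are uniform in $\pi$.

\medskip\noindent\emph{Step 1: cheap controls and an exact tie.}
Let $u^b$ be the vertex which differs from $u^a$ only in the first coordinate, and put $e=\phi(u^a)-\phi(u^b)\ne0$. Denote coordinates by $u^{(i)}$. By (P), the function
\[
H_0(u)=\big(u^{(1)}-\tfrac12\big)^2-\sum_{i\ge2}\big|u^{(i)}-(u^a)^{(i)}\big|
\]
equals $\alpha_*^T\phi(u)$ on the cube for some $\alpha_*$. It takes the value $1/4$ at $u^a$ and $u^b$, and $H_0(u)\le\frac14-\frac12\operatorname{dist}(u,\{u^a,u^b\})$. Let $\mathcal N$ be a neighbourhood of $\alpha_*$ on which $H-H_0$ has Lipschitz constant at most $1/4$.

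Define a law $\Q$ as follows. Draw $\beta\sim N(\mu^\beta-a\Sigma^\beta z,\Sigma^\beta)$. Draw $\alpha$ from its prior conditioned on $e^T\alpha=y$, where $y=-\ell(u^b,\beta)$. Then run $\pi$. The states $x_n$ are still computed from the original prior.

Under $\Q$, $y\to0$ in probability. Since $e^T\alpha_*=0$ and $\Sigma^\alpha$ is positive definite, $\Q(\alpha\in\mathcal N)\ge1/C$ for large $N$. Given $T(u^b)$, which has positive variance because $b(u^b)>0$, the vectors $\alpha$ and $\beta$ are independent Gaussian vectors, each conditioned on one linear functional. So Lemma \ref{lem:pin} applies to both. For $\beta$ we apply it to the shifted prior, whose filter has mean $\mu_k^\beta-a\Sigma_k^\beta z$. In both cases $|e^T\nu_0-y|$ in that lemma is bounded in probability.

We obtain an event $\cG$ with $\Q(\cG)\ge1/C$ on which $\alpha\in\mathcal N$ and, for all $k\le N$ and $n=\tau\wedge N$,
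\begin{gather}
|\beta+a\Sigma_0^\beta z|+|\mu_k^\alpha|+|\mu_k^\beta+a(\Sigma^\beta_0-\Sigma^\beta_k)z|\le C\varrho,\label{eq:typ1}\\
\|\alpha-\mu_n^\alpha\|_n+\|\beta-\mu_n^\beta+a\Sigma_n^\beta z\|_n\le C\varrho,\qquad|\xi_n|\le Ca.\label{eq:typ2}
\end{gather}
The bound on $\xi_n$ comes from a union bound over $N$ epochs. On $\cG$, we have $T\le-ab_*/2$ and $|\nabla T|\le Ca$ on $\U$, so the Lipschitz constant of $\ell(\cdot,\beta)$ tends to zero. Hence $g(\cdot,\theta)$ attains its maximum at $u^a$ or $u^b$. By the choice of $y$,
\begin{equation}\label{eq:tie}
F(\theta)=g(u^b,\theta)=H(u^a).
\end{equation}

The next two steps show that, for large $N$,
\begin{equation}\label{eq:claim}
\Gamma\ge N^{-1/2-2\eps}\quad\text{on }\cG\cap\{\tau\le N\}.
\end{equation}
Fix an outcome in this event and write $u=u_{\tau-1}$.

\medskip\noindent\emph{Step 2: the case $\|\Sigma^\alpha_\tau\|>\omega$.}
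We may assume $\Gamma\le1$. We first show that controls near $u$ look cheap at time $\tau$. Put $v=\psi(u)^T\Sigma^\beta_{\tau-1}\psi(u)$ and $Y=\psi(u)^T\Sigma_{\tau-1}^\beta z$, so that $Y^2\le v\kappa_z$. By \eqref{eq:typ1} and \eqref{eq:kalman},
\[
\psi(u)^T\mu^\beta_{\tau-1}=-a\big(b(u)-Y\big)+O(\varrho),\qquad
\psi(u)^T\mu^\beta_{\tau}=-a\Big(b(u)-\frac{\sigma_T^2\,Y}{\sigma_T^2+v}\Big)+O(\varrho).
\]
If $\tau=1$, then $Y=b(u)$. If $\tau\ge2$, two of the terms of $\Gamma$ give
\[
1\ge G_{\tau-1}-q_V(x_{\tau-1},u)\ge c(x_{\tau-1},u)-C\varrho\ge\gamma\,\psi(u)^T\mu^\beta_{\tau-1}-C\varrho.
\]
In both cases $Y\le b(u)+o(1)$. Moreover, either $Y\le b_*/2$ or $v\ge b_*^2/(4\kappa_z)$. Either way, $\psi(u)^T\mu_\tau^\beta\le-a/C$.

Divide $\U$ into a fixed, sufficiently fine grid of cubes, and let $O$ be one containing $u$. Since $|\mu^\beta_\tau|\le Ca$, the posterior mean of $T$ is at most $-a/C$ throughout $O$. So $c(x_\tau,\cdot)\le N^{-\delta}$ on $O$, for a constant $\delta>0$.

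Next we show that the score is still uncertain on $O$. Let $u'\in O$ maximise the posterior variance of $H(u')-H(u)$, and call the maximum $v_*$. The $L^2(O)$ norm and the supremum norm on $\U$ are equivalent on the span of $\phi$, which contains the constants. So all differences of values of $H$ have posterior variance at most $Cv_*$. Applied to $e^T\alpha$, this gives $1/\tau\le Cv_*$. By \eqref{eq:filter}, $\sum_{k<\tau}\phi(u_k)^T\Sigma_\tau^\alpha\phi(u_k)\le J\sigma_H^2$, so some $H(u_k)$ has posterior variance at most $C/\tau\le Cv_*$. All values of $H$ then have posterior variance at most $Cv_*$. Hence $\omega<\|\Sigma_\tau^\alpha\|\le Cv_*$.

Starting from $x_\tau$, use each of $u$ and $u'$ exactly $\lceil N^{\delta/2}\rceil$ times. Then use the one with the better sample mean and stop. This strategy shows that
\begin{align*}
\Gamma\ge V(x_\tau)-G_\tau&\ge E_{x_\tau}\big(H(u')-H(u)\big)^+-CN^{-\delta/4}\\
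&\ge\Upsilon(-C\varrho,\omega/C)-CN^{-\delta/4}=N^{-o(1)},
\end{align*}
because $\varrho^2/\omega=o(\log N)$.

\medskip\noindent\emph{Step 3: the case $\|\Sigma^\alpha_\tau\|\le\omega$.}
Since $\phi=\psi$, and one observation carries bounded information, \eqref{eq:filter} gives $\|\Sigma_k\|\le C\omega$ for $k\in\{\tau-1,\tau\}$. Let $k$ be either of these times. We have
\begin{equation}\label{eq:maha}
\|\theta-\mu_k\|_k^2\le C(\varrho^2+a^2\omega)=o(\log N).
\end{equation}
For $k=\tau$ this follows from \eqref{eq:typ2}. For $k=\tau-1$ we also use $\|\cdot\|_{\tau-1}\le\|\cdot\|_\tau$ and the bound $\|\mu_\tau-\mu_{\tau-1}\|_{\tau-1}\le Ca\sqrt\omega$, which comes from \eqref{eq:filter} and \eqref{eq:typ2}.

Put $\chi(u')=(\frac32+8\eps)\,b(u')^2/\sigma_T^2$. By \eqref{eq:typ1} and Lemma \ref{lem:ups}, uniformly in $u'\in\U$ and $|\beta'-\beta|\le1$,
\begin{equation}\label{eq:prices}
c(x_k,u')=N^{-\chi(u')+o(1)},\qquad\ell(u',\beta')=N^{-\chi(u')+o(1)}.
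\end{equation}
Apply Lemma \ref{lem:explore} with $m=\lceil N^{1+4\eps}\rceil$ and the set $O=\{\chi>\frac32+7\eps\}$, which contains $u^a$. It yields
\begin{equation}\label{eq:slack}
V(x_k)\ge E_{x_k}F-CN^{-1/2-2\eps}.
\end{equation}

Consider the regret $r(\theta')=F(\theta')-g(u,\theta')\ge0$ of the last control. Let $w=(w^\alpha,w^\beta)\sim N(0,\Sigma_k)$. For large $N$, with probability at least $1/20$,
\[
e^Tw^\alpha\ge(e^T\Sigma_k^\alpha e)^{1/2}\ge N^{-1/2}/C,\qquad\psi(u^b)^Tw^\beta\ge0,\qquad|w|\le1.
\]
For such $w$ we have $\ell(u^b,\beta-w^\beta)\le\ell(u^b,\beta)$. Concavity of $g(u,\cdot)$, \eqref{eq:tie} and \eqref{eq:prices} then give
\begin{align*}
r(\theta+w)+r(\theta-w)&\ge g(u^a,\theta+w)+g(u^b,\theta-w)-2F(\theta)\\
&\ge e^Tw^\alpha-\ell(u^a,\beta+w^\beta)\ge2N^{-1/2}/C_2
\end{align*}
for a constant $C_2$. By symmetry, $N(\theta,\Sigma_k)$ gives mass at least $1/40$ to
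\[
\mathcal B=\big\{\theta':\ |\theta'-\theta|\le1,\ r(\theta')\ge N^{-1/2}/C_2\big\}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:maha}, the posterior $N(\mu_k,\Sigma_k)$ gives $\mathcal B$ mass at least $40^{-2}\exp(-\|\theta-\mu_k\|_k^2)=N^{-o(1)}$.

If $\chi(u)\ge\frac12+\eps$, it was a mistake to stop. Indeed, by \eqref{eq:slack} and \eqref{eq:prices},
\[
\Gamma\ge V(x_\tau)-G_\tau\ge E_{x_\tau}r-c(x_\tau,u)-CN^{-1/2-2\eps}\ge N^{-1/2-o(1)}.
\]
If $\chi(u)<\frac12+\eps$, it was a mistake to pay for $u$ so early. The bound $V(x')\le E_{x'}F$ implies
\[
q_V(x_{\tau-1},u)\le E_{x_{\tau-1}}\big[\max(H(u),F)-\ell(u,\cdot)\big]=E_{x_{\tau-1}}\big[F-\min(r,\ell(u,\cdot))\big].
\]
On $\mathcal B$, the minimum is at least $N^{-1/2-\eps-o(1)}$ by \eqref{eq:prices}. Using \eqref{eq:slack}, we get
\[
\Gamma\ge V(x_{\tau-1})-q_V(x_{\tau-1},u)\ge N^{-1/2-\eps-o(1)}-CN^{-1/2-2\eps}.
\]
This completes the proof of \eqref{eq:claim}.

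\medskip\noindent\emph{Step 4: change of measure.}
Let $p_n$ be the posterior density of $e^T\alpha$. We have $p_N\le C\sqrt N$. On $\sigma(\beta)\vee\ef_N$,
\[
\frac{d\Q}{d\prob}=\exp\Big(-az^T(\beta-\mu^\beta)-\tfrac12a^2\kappa_z\Big)\frac{p_N(y)}{p_0(y)} .
\]
Where $|\beta+a\Sigma_0^\beta z|\le C\varrho$, the variable $y$ is bounded and this density is at most $N^{1/2+(3/2+8\eps)\kappa_z+o(1)}$. The event
\[
\mathcal A=\{\tau>N\}\cup\{\tau\le N,\ \Gamma\ge N^{-1/2-2\eps}\}
\]
belongs to $\ef_N$. By \eqref{eq:typ1} and \eqref{eq:claim}, its intersection with $\{|\beta+a\Sigma_0^\beta z|\le C\varrho\}$ contains $\cG$. Therefore $\prob(\mathcal A)\ge N^{-1/2-(3/2+8\eps)\kappa_z-o(1)}$. By Lemma \ref{lem:gap}, the left-hand side of \eqref{eq:lower} is at least
\[
N^{-1/2-2\eps}\,\prob(\mathcal A)\ge N^{-1-2\eps-(3/2+8\eps)\kappa_z-o(1)}.
\]
This exceeds $N^{-s}$ when $\eps$ is small and $N$ is large.
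\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exact}]
For the first statement, $z=\sigma_T\psi(u^*)/\Var T(u^*)$ is admissible and satisfies $z^T\Sigma^\beta z=\kappa$. So $\kappa^+=\kappa$, and Assertions 3 and 4 give the claim.

For the second, take $\Sigma^\beta$ positive definite. The span of $\psi$ contains the constants, so $b_z\equiv\sigma_T$ for some $z$, and $\kappa^+<\infty$. Multiplying $\Sigma^\beta$ by $t$ divides $\kappa^+$ by $t$. For large $t$ we have $1+\frac32\kappa^+<s$, and Assertion 4 applies with an exponent between these two numbers.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:strategy}]
Both $f=V$ and $f=V_N$ are continuous and satisfy $f\le\cT f$. Borel maximisers exist by (R). Under $\pi_f$, induction on $k$ gives
\[
\cT f(x)\le E\Big[G_\tau\ind{\tau\le k}+f(x_k)\ind{\tau>k}-\sum_{n<\tau\wedge k}\ell(u_n,\beta)\Big].
\]
The expected total cost is therefore bounded, and $\prob(\tau>k)\to0$ as in \eqref{eq:term}. Letting $k\to\infty$ yields $\cJ(\pi_f)\ge\cT f(x)$. Together with \eqref{eq:known} and Assertion 3, this proves the claims about $\pi_V$ and $\pi_{V_N}$.

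If $\kappa^+<1/3$, we may take $s=3/2$ in \eqref{eq:lower}. An optimal strategy then has $\prob(\tau>N)\ge1/N$ for large $N$, so $E\tau=\infty$.
\end{proof}

\end{document}
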